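\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\AVaR}{\operatorname{AV@R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tp}{^{\intercal}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Explicit residuals and near-optimal feedback for well-conditioned risk-averse linear-quadratic control in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sopasakis and Vlahakis proved that the value functions of linear-quadratic control under nested law-invariant coherent risk are Riccati quadratics plus convex Lipschitz residuals. We identify these residuals up to a remainder with Lipschitz constant $O(n^{-1/2})$, where $n$ is the state dimension, uniformly in the horizon. The result holds for well-conditioned problems: after whitening the disturbance, the state weights are bounded below and the Riccati matrices are bounded above. It covers Gaussian disturbances with any law-invariant coherent risk measure that is finite on the squared disturbance. It also covers disturbances with bounded Poincar\'e constant and affine Fisher information, when the risk measure is spectral with bounded spectrum. In the Gaussian case the formula is a sum of square roots of quadratics and depends on the risk measure through a single number. In both cases an explicit feedback law loses $O(N/n)$ over $N$ stages from every initial state, and a corrected formula gives the value function with uniform error $O(N/\sqrt n)$. The earlier explicit bounds are at least of order $N^2n$ and $Nn$. An example shows that the orders $n^{-1/2}$ for the Lipschitz constant and $n^{-1}$ for the loss are sharp, and that LQR and the earlier sum-of-seminorms controller can each lose a constant per stage.
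\end{abstract}

\section{Introduction}

\textbf{Motivation and problem statement.}
When the expectations in a linear-quadratic (LQ) control problem are replaced by nested coherent risk measures, the Riccati recursion no longer solves it. Sopasakis and Vlahakis \cite[Thm.~3]{SV} showed that the recursion still gives the leading term. For symmetric disturbances with a density,
\begin{equation}\label{eq:SV}
V_j^\star(x)=x\tp P_jx+r_j(x),
\end{equation}
where $r_j$ is convex, even and globally Lipschitz. The whole effect of risk aversion on the optimal feedback is carried by the slope of the residual, and \eqref{eq:SV} does not determine that slope. The explicit approximation in \cite{SV} has an error bound that grows at least linearly with the state dimension $n$. It is therefore weakest where gridding the state space is impossible.

This paper shows that, for well-conditioned problems with regular disturbances, high dimension makes the residual easier to find. Let the disturbance be standard Gaussian and let $\kappa$ be the risk of a standard normal variable. We prove that
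\begin{equation}\label{eq:intro}
V_j^\star(x)=x\tp P_jx+\sum_{k<j}\Bigl(\tr P_k+\kappa\sqrt{c_{kj}+4|P_k\Phi_{kj}x|^2}\Bigr)+e_j(x),
\qquad \Lip e_j\le\frac{C}{\sqrt n}.
\end{equation}
Here $\Phi_{kj}$ are the closed-loop transition matrices of the risk-neutral regulator (LQR), and $c_{kj}$ are explicit traces. The constant $C$ depends only on a conditioning parameter and on the risk of a squared normal variable.

The reason is a separation of scales. At a nominal successor state $m$, the quadratic part of the cost-to-go fluctuates on the scale $(n+|m|^2)^{1/2}$, while the Lipschitz residual fluctuates on the scale one. The residual therefore hardly moves the mean of the worst-case disturbance. The work lies in proving this at the sharp rate, for risk measures that need not be differentiable, and without accumulating errors over the horizon.

\textbf{Related Work.}
Dynamic programming with nested risk measures is developed in \cite{Rus}. The closest work is \cite{SV}, from which we take the problem, the recursion for $r_j$ and much of the notation. Besides \eqref{eq:SV}, it gives sum-of-seminorms and supporting-hyperplane approximations with bounded error, and neural approximations without global guarantees. Chapman and Lessard \cite{CL} obtain an upper bound for a distributionally robust CVaR-LQ problem.

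Exact solutions are known for other criteria. These include exponential cost \cite{Whittle}, Wasserstein ambiguity with disturbance laws fixed in advance \cite{TIKK}, and predictive-variance constraints \cite{TKCRP}; see \cite{PC} for risk-aware LQ control of many coupled subsystems. The quantities under the roots in \eqref{eq:intro} are expected predictive variances in the sense of \cite{TKCRP}. Here they are derived from the nested criterion. A risk premium proportional to a standard deviation also appears when the time step tends to zero and the risk measure is rescaled \cite{Stadje,PS}. We keep the time step and the risk measure fixed.

Three ideas in the proofs come from elsewhere. The derivative of the average value-at-risk is a tail expectation \cite{Tasche}. High-dimensional regressions are often nearly linear, as Hall and Li \cite{HL} showed for linear projections. Finally, we compare a quadratic form with a normal variable by the martingale coupling of Eldan, Mikulincer and Zhai \cite{EMZ}.

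\textbf{Contributions.}
(i) We write the residual as an explicit average along the LQR closed loop plus a bounded remainder, without symmetry or a density. Under the conditioning and regularity Assumptions~\ref{as:cond} and~\ref{as:noise}, the remainder is $O(n^{-1/2})$-Lipschitz uniformly in the horizon, and for Gaussian disturbances we obtain \eqref{eq:intro} (Theorem~\ref{thm:main}).
(ii) Under the same assumptions, we give a feedback law with loss $O(1/n)$ per stage and a value function approximation with uniform error $O(n^{-1/2})$ per stage (Section~\ref{sec:approx}).
(iii) In a Gaussian example, we show that the orders of the Lipschitz constant and of the loss are sharp, and we compute the asymptotic losses of LQR and of the sum-of-seminorms controller (Section~\ref{sec:example}).

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $|x|_P^2=x\tp Px$. The spectral, Frobenius and $L^p$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$. The global Lipschitz constant of $f$ is $\Lip f$, its local modulus at $x$ is $\lip f(x)$, and its convex subdifferential is $\partial f$. We set $t_+=\max\{t,0\}$. The letter $G$ denotes a standard normal variable.

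\section{Problem statement}

\subsection{Risk measures}
We work on an atomless probability space. A map $\rho:L^1\to\R\cup\{+\infty\}$ with $\rho[0]=0$ is \emph{coherent} if it is monotone, subadditive and positively homogeneous, and $\rho[X+c]=\rho[X]+c$ for constants $c$. It is \emph{law-invariant} if $\rho[X]$ depends only on the law of $X$. Every lower semicontinuous, law-invariant coherent risk measure on $L^p$ extends to one on $L^1$ \cite{FS}, so this domain loses no generality. Such a measure satisfies
\begin{equation}\label{eq:dil}
\rho\bigl[\E[X\mid Z]\bigr]\le\rho[X]
\end{equation}
for every random variable $Z$ \cite{BKMS}. If $\rho[|X|]$ and $\rho[|Y|]$ are finite, coherence gives
\begin{equation}\label{eq:sub}
-\rho[-Y]\le\rho[X+Y]-\rho[X]\le\rho[Y],\qquad \rho[tX]\ge t\rho[X]\quad(t\in\R).
\end{equation}
The average value-at-risk at level $\alpha\in[0,1)$ is \cite{SDR}
\begin{equation}\label{eq:avar}
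\AVaR_\alpha[X]=\inf_t\Bigl\{t+\tfrac1{1-\alpha}\E(X-t)_+\Bigr\}
=\max\Bigl\{\E[yX]:0\le y\le\tfrac1{1-\alpha},\ \E y=1\Bigr\}.
\end{equation}

\subsection{Risk-averse optimal control}
The state $x_k\in\R^n$ obeys $x_{k+1}=Ax_k+Bu_k+w_k$ for $N$ stages. The weights are $Q,P_f\succeq0$ and $R\succ0$.

\begin{assumption}\label{as:basic}
The risk measure $\rho$ is coherent, law-invariant and lower semicontinuous. The $w_k$ are independent copies of a square-integrable vector $w$ with $\E w=0$ and $\rho[|w|^2]<\infty$.
\end{assumption}

This is weaker than \cite[Assumption~1]{SV}, which also requires symmetry and a density. For a Borel feedback law $\pi$ put
\[
(\T_\pi V)(x)=|x|_Q^2+|\pi(x)|_R^2+\rho[V(Ax+B\pi(x)+w)].
\]
The value functions are $V_0^\star(x)=|x|_{P_f}^2$ and $V_{j+1}^\star=\inf_\pi\T_\pi V_j^\star$. A policy $\boldsymbol\pi=(\pi_N,\dots,\pi_1)$ has nested cost $J_{\boldsymbol\pi}=\T_{\pi_N}\cdots\T_{\pi_1}V_0^\star$, and its \emph{loss} is $J_{\boldsymbol\pi}-V_N^\star\ge0$. From now on, indices count the remaining stages.

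The risk-neutral quantities are $P_0=P_f$ and
\begin{gather*}
\bar R_j=R+B\tp P_jB,\qquad K_{j+1}=-\bar R_j^{-1}B\tp P_jA,\qquad \bar A_{j+1}=A+BK_{j+1},\\
P_{j+1}=Q+K_{j+1}\tp RK_{j+1}+\bar A_{j+1}\tp P_j\bar A_{j+1}.
\end{gather*}
We also write $H_j=B\bar R_j^{-1}B\tp$ and $\Phi_{kj}=\bar A_{k+1}\cdots\bar A_j$, with $\Phi_{jj}=I$. Define
\[
\tau=\sup_{\Lip f\le1}\bigl\{\rho[f(w)]-\E f(w)\bigr\},\qquad
L_j=2\tau\sum_{k=0}^j\|P_k\Phi_{kj}\|.
\]
Then $\tau\le\rho[|w|]+\E|w|<\infty$, and \eqref{eq:sub} gives
\begin{equation}\label{eq:tau}
\bigl|\rho[X+f(w)]-\rho[X]-\E f(w)\bigr|\le\tau\Lip f.
\end{equation}

The vanishing error bounds need two more assumptions.

\begin{assumption}[Conditioning]\label{as:cond}
The covariance of $w$ is $I$. For some $\lambda>1$, we have $Q,P_f\succeq\lambda^{-1}I$ and $P_j\preceq\lambda I$ for $j\le N$.
\end{assumption}

Any problem with positive definite $Q$, $P_f$ and covariance satisfies this after a change of state coordinates. If $(A,B)$ is stabilizable, $\lambda$ can be chosen independently of $N$. It can also be chosen independently of $n$ if, for example, $\|A\|$ is bounded by a constant less than one and the spectra of $Q$ and $P_f$ lie in a fixed compact subset of $(0,\infty)$.

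\begin{assumption}[Regularity]\label{as:noise}
For some $\beta\ge1$, one of the following holds.

(G) $w\sim\mathcal N(0,I)$ and $\rho[G^2]\le\beta$.

(S) $\rho=\int\AVaR_\alpha\,\nu(d\alpha)$ for a probability measure $\nu$ on $[0,1)$ with $\int(1-\alpha)^{-1}\nu(d\alpha)\le\beta$. The vector $w$ has a density and moments of all orders, and
\begin{subequations}
\begin{align}
\Var F(w)&\le\beta\,\E|\nabla F(w)|^2,\label{eq:poincare}\\
\bigl|\E[(Sw+b)\tp\nabla F(w)]\bigr|&\le\beta\,(\|S\|_F+|b|)\,\|F(w)\|_2\label{eq:fisher}
\end{align}
\end{subequations}
for all symmetric matrices $S$, vectors $b$, and locally Lipschitz $F$ such that $F$ and $\nabla F$ grow at most polynomially.
\end{assumption}

Case (G) places no new restriction on $\rho$, because $\rho[G^2]\le\rho[|w|^2]$. Case (S) requires neither symmetry nor independent coordinates. \emph{Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\lambda$ and $\beta$.} In particular, they do not depend on $n$, $N$, the stage or the state.

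\begin{remark}
For a density $e^{-U}$, integration by parts reduces \eqref{eq:fisher} to an $L^2$ bound on $(Sw+b)\tp\nabla U(w)-\tr S$. This is a bound on the Fisher information for affine perturbations. It holds with an absolute constant in the following two examples.

For independent Laplace coordinates, split this variable into its diagonal, off-diagonal and $b$-dependent parts. Each is a sum of centered uncorrelated terms, with variances bounded by a constant times $S_{ii}^2$, $S_{ik}^2$ and $b_i^2$, respectively.

For $U(w)=\sqrt{n+1}\,|w|+\mathrm{const}$, which is the exponential disturbance of \cite{SV} after whitening, polar coordinates give the second moment
\[
\tfrac{n+1}{n+2}\bigl((\tr S)^2+2\|S\|_F^2\bigr)-(\tr S)^2+\tfrac{n+1}{n}|b|^2\le2\|S\|_F^2+2|b|^2.
\]
Both laws also satisfy \eqref{eq:poincare} with an absolute constant \cite{BL,Bobkov}.
\end{remark}

\section{Structure of the value functions}

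As in \cite{SV}, let
\[
\xi_k(m)=|w|_{P_k}^2+2m\tp P_kw,\qquad \eta_k(m)=\rho[\xi_k(m)].
\]
Starting from $m$, the nominal successor states under LQR are
\[
M_{kj}(m)=\Phi_{kj}m+\sum_{i=k+1}^j\Phi_{ki}w_i\qquad(0\le k\le j).
\]
Our explicit term is the expected one-step risk accumulated along this process:
\begin{equation}\label{eq:psibar}
\bar\psi_j(m)=\sum_{k=0}^j\E\,\eta_k(M_{kj}(m)).
\end{equation}
In case (G) it can be replaced by a closed form. Put $\kappa=\rho[G]$, $W_{kj}=\sum_{i=k+1}^j\Phi_{ki}\Phi_{ki}\tp$, and
\begin{equation}\label{eq:chi}
\sigma_{kj}(m)=\sqrt{2\tr P_k^2+4\tr(P_kW_{kj}P_k)+4|P_k\Phi_{kj}m|^2},\qquad
\chi_j(m)=\sum_{k=0}^j\bigl(\tr P_k+\kappa\,\sigma_{kj}(m)\bigr).
\end{equation}
To state the error, let $\theta=(1-\lambda^{-2})^{1/2}$ and
\[
\omega(m)=\sqrt{n+|m|^2},\qquad
\varepsilon_j(m)=\sum_{k=0}^j\frac{\theta^{j-k}}{\omega(\Phi_{kj}m)}\le\frac1{(1-\theta)\sqrt n}.
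\]

\begin{theorem}[Structure of $V_j^\star$]\label{thm:main}
Let Assumption~\ref{as:basic} hold. For $0\le j<N$ define $e_{j+1}$ by
\begin{equation}\label{eq:main}
V_{j+1}^\star(x)=|x|_{P_{j+1}}^2+\bar\psi_j(\bar A_{j+1}x)+e_{j+1}(x).
\end{equation}

(i) The residual $r_{j+1}(x)=V_{j+1}^\star(x)-|x|_{P_{j+1}}^2$ is convex and $L_{j+1}$-Lipschitz, and it is even if $w$ is symmetric. The optimal action $\pi_{j+1}^\star(x)$ exists and is unique. Moreover,
\[
\sup_x|e_{j+1}(x)|\le\sum_{k=0}^j\bigl(\tau L_k+\tfrac14\|H_k\|L_k^2\bigr).
\]

(ii) If Assumptions~\ref{as:cond} and~\ref{as:noise} also hold, then $\sup_x|e_{j+1}(x)|\le C(j+1)$ and
\begin{equation}\label{eq:lip}
\lip e_{j+1}(x)\le C\,\varepsilon_j(\bar A_{j+1}x)\qquad\text{for all }x\in\R^n.
\end{equation}
In particular, $\Lip e_{j+1}\le C/\sqrt n$.

(iii) In case (G), part (ii) remains true with $\chi_j$ in place of $\bar\psi_j$ in \eqref{eq:main}.
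\end{theorem}

Part (i) contains \cite[Thm.~3]{SV}. Parts (ii) and (iii) are the main improvement: they determine the slope of the residual up to a vanishing error. The pointwise bound \eqref{eq:lip} is also informative in fixed dimension. If $A$ is invertible, then so is every $\bar A_{k+1}=(I+BR^{-1}B\tp P_k)^{-1}A$, and the bound tends to zero as $|x|\to\infty$.

The proof uses four lemmas. The first is the recursion of \cite{SV}, with explicit constants. Set $r_0=0$ and
\[
\psi_j(m)=\rho[\xi_j(m)+r_j(m+w)],\qquad \Gamma_j(m,v)=|v|_{\bar R_j}^2+\psi_j(m+Bv).
\]

\begin{lemma}[Properties of $\psi_j$]\label{lem:basic}
Under Assumption~\ref{as:basic}, the functions $r_j$, $\psi_j$ and $\bar\psi_j$ are convex and $L_j$-Lipschitz. If $\pi(x)=K_{j+1}x+v$ and $m=\bar A_{j+1}x$, then
\begin{equation}\label{eq:rec}
(\T_\pi V_j^\star)(x)=|x|_{P_{j+1}}^2+\Gamma_j(m,v),\qquad r_{j+1}(x)=\min_v\Gamma_j(m,v).
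\end{equation}
The minimizer $v_j^\star(m)$ is unique and continuous in $m$, and
\begin{equation}\label{eq:foc}
v_j^\star(m)=-\tfrac12\bar R_j^{-1}B\tp a\quad\text{for some }a\in\partial\psi_j(m+Bv_j^\star(m)).
\end{equation}
Under Assumptions~\ref{as:basic}--\ref{as:noise}, $\|\Phi_{kj}\|\le\lambda\theta^{j-k}$, and each of $\|H_j\|$, $\|W_{kj}\|$, $\tau$, $L_j$ and $|Bv_j^\star(m)|$ is at most $C$.
\end{lemma}

\begin{IEEEproof}
Suppose $r_j$ is convex and Lipschitz. The variable $\xi_j(m)+r_j(m+w)$ is convex in $m$ and, for fixed $m$, is dominated by a multiple of $1+|w|^2$. Hence $\psi_j$ is finite and convex. Completing the square gives \eqref{eq:rec}. Strong convexity in $v$ gives a unique continuous minimizer, with optimality condition \eqref{eq:foc}. Partial minimization preserves convexity, so $r_{j+1}$ is convex.

Let $\Lambda_j(d)=2\tau\sum_{k\le j}|P_k\Phi_{kj}d|\le L_j|d|$, so that $\Lambda_j(d)=2\tau|P_jd|+\Lambda_{j-1}(\bar A_jd)$. Induction with \eqref{eq:tau} and \eqref{eq:rec} gives
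\[
\psi_j(m+d)-\psi_j(m)\le\Lambda_j(d),\qquad
r_{j+1}(x+d)-r_{j+1}(x)\le\Lambda_j(\bar A_{j+1}d)\le\Lambda_{j+1}(d).
\]
The claims on $\bar\psi_j$ hold because $\eta_k$ is convex and $\eta_k(m+d)-\eta_k(m)\le2\tau|P_kd|$.

Under Assumption~\ref{as:cond} we have $P_k\succeq\lambda^{-1}I$ and $\bar A_{k+1}\tp P_k\bar A_{k+1}\preceq P_{k+1}-Q\preceq\theta^2P_{k+1}$. This bounds $\Phi_{kj}$, and hence $W_{kj}$. Since $B\tp P_jB\preceq\bar R_j$, we have $H_j\preceq P_j^{-1}\preceq\lambda I$. In case (S), $\tau\le C$ follows from $\rho[Y]\le\beta\,\E|Y|$ and \eqref{eq:poincare}. In case (G) it follows from the inequalities \eqref{eq:pisier} and \eqref{eq:moment} of the Appendix. Thus $L_j\le C$ and $|Bv_j^\star|\le\frac12\|H_j\|L_j\le C$.
\end{IEEEproof}

The next lemma is the central estimate. It says that the sensitivity of the risk to a linear term is almost unaffected by a Lipschitz perturbation of the cost.

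\begin{lemma}[One-step sensitivity]\label{lem:key}
Let Assumptions~\ref{as:basic}--\ref{as:noise} hold. For each $k$ and $m$ there is a vector $\mu_k(m)$ such that
\begin{equation}\label{eq:key}
\rho[\xi_k(m)+g(w)+c\tp w]-\rho[\xi_k(m)+g(w)]
\le c\tp\mu_k(m)+C|c|\min\Bigl\{1,\frac L{\omega(m)}\Bigr\}
\end{equation}
whenever $L\ge1$, $\Lip g\le L$ and $|c|\le L$. In case (G) one can take $\mu_k(m)=2\kappa P_km/\sigma_{kk}(m)$, and
\begin{equation}\label{eq:clt}
|\eta_k(m)-\tr P_k-\kappa\,\sigma_{kk}(m)|\le C.
\end{equation}
\end{lemma}

We defer its proof to the Appendix. The third lemma replaces nested risks along a controlled trajectory by ordinary expectations along the LQR trajectory.

\begin{lemma}[Transfer]\label{lem:transfer}
Let Assumptions~\ref{as:basic}--\ref{as:noise} hold. Let $D_0,\dots,D_j$ be bounded Borel functions on $\R^n$, and let $f_0,\dots,f_j$ satisfy $\Lip f_k\le l_k$ and $D_0\le f_0$. Suppose that for each $1\le k\le j$ and each $m$ there is a random vector $z$ with
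\[
|z-\bar A_k(m+w)|\le\delta,\qquad D_k(m)\le f_k(m)+\rho[D_{k-1}(z)].
\]
Then, for all $m$ and $m'$,
\[
D_j(m')\le\sum_{k=0}^j\E f_k(M_{kj}(m))+C(1+\delta+|m-m'|)\sum_{k=0}^jl_k.
\]
\end{lemma}

\begin{IEEEproof}
Let $F_k(m)=\sum_{i\le k}\E f_i(M_{ik}(m))$. Then $F_0=f_0$ and $F_k(m)=f_k(m)+\E F_{k-1}(\bar A_k(m+w))$. Since $\Lip F_k\le\lambda\sum_{i\le k}\theta^{k-i}l_i$, we have $\sum_{k\le j}\Lip F_k\le C\sum_{k\le j}l_k$.

If $D_{k-1}\le F_{k-1}+c$ for a constant $c$, then monotonicity and \eqref{eq:tau} give
\[
D_k\le F_k+c+(\delta+\lambda\tau)\Lip F_{k-1}.
\]
Iterate this, and use $F_j(m')\le F_j(m)+|m-m'|\Lip F_j$.
\end{IEEEproof}

For a nonnegative variable $X$ one has $0\le\|X\|_2-\E X\le(\Var X)^{1/2}$. Consequently,
\begin{equation}\label{eq:rms}
\bigl\|X-\|X\|_2\bigr\|_p\le2\|X-\E X\|_p\qquad(p\ge2).
\end{equation}
In case (G), the variable $\sigma_{kk}(M_{kj}(m))$ has $L^2$ norm $\sigma_{kj}(m)$. It is distributed as a $2\lambda\|W_{kj}\|^{1/2}$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincar\'e inequality and \eqref{eq:rms} therefore give
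\begin{equation}\label{eq:sigma}
\E\bigl|\sigma_{kk}(M_{kj}(m))-\sigma_{kj}(m)\bigr|\le C.
\end{equation}

Below, $\hat\psi_j$ stands for $\bar\psi_j$ or, in case (G), for either $\bar\psi_j$ or $\chi_j$. Both are convex and $C$-Lipschitz; for $\chi_j$ this uses $0\le\kappa\le\tau$.

\begin{lemma}[Subgradients]\label{lem:grad}
Under Assumptions~\ref{as:basic}--\ref{as:noise}, for all $m,m'$, all $a\in\partial\psi_j(m')$ and all $\hat a\in\partial\hat\psi_j(m)$,
\[
|a-\hat a|\le C(1+|m-m'|)\,\varepsilon_j(m).
\]
\end{lemma}

\begin{IEEEproof}
Fix a unit vector $d$. For $k\le j$ put $d_k=\Phi_{kj}d$ and $c_k=2P_kd_k$, so that $|c_k|\le C\theta^{j-k}$. Define the bounded functions
\[
D_k(z)=\psi_k(z+d_k)-\psi_k(z),\qquad
q_k(z)=\rho[\xi_k(z)+r_k(z+w)+c_k\tp w]-\psi_k(z).
\]

(\textit{Recursion for the increments}) We have $D_0=q_0$. For $k\ge1$ let $y(x)=\bar A_kx+Bv_{k-1}^\star(\bar A_kx)$. Using at $x+d_k$ the correction that is optimal at $x$ gives $r_k(x+d_k)-r_k(x)\le D_{k-1}(y(x))$. Since $\xi_k(z+d_k)=\xi_k(z)+c_k\tp w$, subadditivity yields
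\begin{equation}\label{eq:Drec}
D_k(z)\le q_k(z)+\rho[D_{k-1}(y(z+w))],\qquad |y(z+w)-\bar A_k(z+w)|\le C.
\end{equation}

(\textit{A slowly varying majorant of $q_k$}) For any $z,z'$ we can write $\xi_k(z')+r_k(z'+w)=\xi_k(z)+g(w)$ with $\Lip g\le C(1+|z-z'|)$. Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:q}
q_k(z')\le\phi_k(z)+C\theta^{j-k}\min\Bigl\{1,\frac{1+|z-z'|}{\omega(z)}\Bigr\}
\end{equation}
with $\phi_k(z)=c_k\tp\mu_k(z)$. The same lemma with $g=0$ and $c=-c_k$ gives
\[
c_k\tp\mu_k(z)\le\eta_k(z)-\eta_k(z-d_k)+C\theta^{j-k}/\omega(z).
\]
Thus \eqref{eq:q} also holds with $\phi_k(z)=\eta_k(z)-\eta_k(z-d_k)$. We make the first choice of $\phi_k$ when $\hat\psi_j=\chi_j$, and the second when $\hat\psi_j=\bar\psi_j$.

Let $\omega_k=\omega(\Phi_{kj}m)$. If $t=\min\{1,s/\omega(z)\}$ with $s\ge0$, then
\[
t\omega_k=t\omega(z)+t(\omega_k-\omega(z))\le s+(\omega_k-\omega(z))_+.
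\]
Put $l_k=C\theta^{j-k}/\omega_k$, with the constant of \eqref{eq:q}, and $f_k(z)=\sup_{z'}\{q_k(z')-l_k|z-z'|\}$. By the last display and \eqref{eq:q},
\[
q_k(z)\le f_k(z)\le\phi_k(z)+l_k\bigl(1+(\omega_k-\omega(z))_+\bigr).
\]
In particular, $f_k$ is finite and $l_k$-Lipschitz. Write $M_k=M_{kj}(m)$. Since $\omega$ is convex and $1$-Lipschitz,
\[
\E(\omega_k-\omega(M_k))_+\le\E\bigl|\nabla\omega(\Phi_{kj}m)\tp(M_k-\Phi_{kj}m)\bigr|\le\|W_{kj}\|^{1/2}\le C.
\]
Now $\sum_kl_k=C\varepsilon_j(m)$, so \eqref{eq:Drec} and Lemma~\ref{lem:transfer} give
\begin{equation}\label{eq:ad}
a\tp d\le D_j(m')\le\sum_{k=0}^j\E\phi_k(M_k)+C(1+|m-m'|)\,\varepsilon_j(m).
\end{equation}

(\textit{Identification of the sum}) If $\hat\psi_j=\bar\psi_j$, the sum in \eqref{eq:ad} equals $\bar\psi_j(m)-\bar\psi_j(m-d)\le\hat a\tp d$. If $\hat\psi_j=\chi_j$, then $|\phi_k|\le\kappa|c_k|$ and
\[
\E[\phi_k(M_k)\,\sigma_{kk}(M_k)]=4\kappa\,d_k\tp P_k^2\Phi_{kj}m=\kappa\,\sigma_{kj}(m)\,d\tp\nabla\sigma_{kj}(m).
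\]
Together with \eqref{eq:sigma} and $\sigma_{kj}(m)\ge\omega_k/\lambda$, this gives
\[
\bigl|\E\phi_k(M_k)-\kappa\,d\tp\nabla\sigma_{kj}(m)\bigr|\le C\theta^{j-k}/\omega_k.
\]
In both cases the sum is at most $\hat a\tp d+C\varepsilon_j(m)$. Taking the supremum over $d$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(i) Convexity, the Lipschitz bound and uniqueness are in Lemma~\ref{lem:basic}. If $w$ is symmetric, law invariance carries evenness from $r_j$ to $\psi_j$, and the substitution $v\mapsto-v$ carries it to $r_{j+1}$.

Put $e_0=0$. By \eqref{eq:psibar}, $\bar\psi_j(m)=\eta_j(m)+\E(r_j-e_j)(m+w)$. Hence \eqref{eq:tau} gives $|\psi_j-\bar\psi_j|\le\tau L_j+\sup|e_j|$. For $m=\bar A_{j+1}x$ and $a\in\partial\psi_j(m)$,
\[
\psi_j(m)\ge r_{j+1}(x)\ge\psi_j(m)+\min_v\bigl\{|v|_{\bar R_j}^2+a\tp Bv\bigr\}=\psi_j(m)-\tfrac14|a|_{H_j}^2.
\]
The bound on $e_{j+1}$ follows by induction.

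(ii) and (iii) The uniform bound follows from (i) and Lemma~\ref{lem:basic}. For (iii) we also use $|\bar\psi_j-\chi_j|\le C(j+1)$, which follows from \eqref{eq:clt} and \eqref{eq:sigma}.

Let $m=\bar A_{j+1}x$, take $a$ as in \eqref{eq:foc}, and take $\hat a\in\partial\hat\psi_j(m)$. The pair $(a,0)$ is a subgradient of $\Gamma_j$ at $(m,v_j^\star(m))$, so $\bar A_{j+1}\tp a\in\partial r_{j+1}(x)$. The convex functions $r_{j+1}$ and $\hat\psi_j(\bar A_{j+1}\,\cdot)$ are differentiable at almost every $x$. At such a point, Lemma~\ref{lem:grad} with $m'=m+Bv_j^\star(m)$ gives
\[
|\nabla e_{j+1}(x)|=|\bar A_{j+1}\tp(a-\hat a)|\le C\varepsilon_j(\bar A_{j+1}x).
\]
Since $e_{j+1}$ is Lipschitz and $\varepsilon_j$ is continuous, \eqref{eq:lip} holds everywhere.
\end{IEEEproof}

\section{Approximations with vanishing error}\label{sec:approx}

Assumptions~\ref{as:basic}--\ref{as:noise} hold in this section. For comparison, the constants of the sum-of-seminorms method in \cite[Props.~5--8]{SV} contain the term $\rho[|w|_{P_k}^2]\ge n/\lambda$ at every stage. The bounds obtained there are thus at least $jn/\lambda$ for the error in $V_j^\star$, and at least $N^2n/\lambda$ for the loss.

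\subsection{An explicit feedback law}
Let $\hat a_j(m)$ be the element of least norm in $\partial\hat\psi_j(m)$, which is a Borel function of $m$. Define
\begin{equation}\label{eq:policy}
\hat v_j(m)=-\tfrac12\bar R_j^{-1}B\tp\hat a_j(m),\qquad
\hat\pi_{j+1}(x)=K_{j+1}x+\hat v_j(\bar A_{j+1}x).
\end{equation}
In case (G), the choice $\hat\psi_j=\chi_j$ gives
\begin{equation}\label{eq:gausspolicy}
\hat v_j(m)=-2\kappa\,\bar R_j^{-1}B\tp\sum_{k=0}^j\frac{\Phi_{kj}\tp P_k^2\Phi_{kj}m}{\sigma_{kj}(m)}.
\end{equation}
Once the traces in \eqref{eq:chi} are stored, evaluating \eqref{eq:gausspolicy} takes $O(j+1)$ matrix-vector products. It needs neither sampling nor online optimization.

\begin{proposition}[Loss of the feedback law]\label{prop:loss}
For all $x$ and $j<N$,
\[
|\hat\pi_{j+1}(x)-\pi_{j+1}^\star(x)|_{\bar R_j}^2
\le(\T_{\hat\pi_{j+1}}V_j^\star)(x)-V_{j+1}^\star(x)
\le C\,\varepsilon_j(\bar A_{j+1}x)^2.
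\]
Consequently, $0\le J_{\hat{\boldsymbol\pi}}(x)-V_N^\star(x)\le CN/n$ for all $x$.
\end{proposition}

\begin{IEEEproof}
Let $m=\bar A_{j+1}x$, $\hat v=\hat v_j(m)$ and $\hat a=\hat a_j(m)$. The first inequality follows from \eqref{eq:rec} and the strong convexity of $\Gamma_j(m,\cdot)$. For the second, take $a\in\partial\psi_j(m+B\hat v)$. Then $B\tp(a-\hat a)$ is a subgradient of $\Gamma_j(m,\cdot)$ at $\hat v$, so for every $v$,
\[
\Gamma_j(m,v)\ge\Gamma_j(m,\hat v)+(a-\hat a)\tp B(v-\hat v)+|v-\hat v|_{\bar R_j}^2
\ge\Gamma_j(m,\hat v)-\tfrac14|a-\hat a|_{H_j}^2.
\]
As $|B\hat v|\le C$, Lemma~\ref{lem:grad} gives $|a-\hat a|\le C\varepsilon_j(m)$. This proves the second inequality. The operators $\T_\pi$ are monotone and commute with the addition of constants, so the one-step bounds $C/n$ add up.
\end{IEEEproof}

\begin{remark}[Stationary feedback]
In case (G), suppose that $P_f$ solves the algebraic Riccati equation. The summand in \eqref{eq:gausspolicy} then depends only on $j-k$ and is $O(\theta^{j-k})$. The infinite sum defines a stationary feedback law. The same proof bounds its one-step loss by $C(n^{-1/2}+\theta^j)^2$, so its loss is at most $C(1+N/n)$ for every $N$.
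\end{remark}

\subsection{A uniform approximation of the value function}
The remainder in Theorem~\ref{thm:main} has small slope, but its values need not be small. They can be recovered by one more average along the LQR trajectory. Put $\hat r_0=0$ and $\hat r_{k+1}(x)=\hat\psi_k(\bar A_{k+1}x)$, and define
\begin{align*}
b_k(m)&=\rho[\xi_k(m)+\hat r_k(m+w)]-\hat\psi_k(m)-|\hat v_k(m)|_{\bar R_k}^2,\\
\widehat V_{j+1}(x)&=|x|_{P_{j+1}}^2+\hat r_{j+1}(x)+\sum_{k=0}^j\E\,b_k\bigl(M_{kj}(\bar A_{j+1}x)\bigr).
\end{align*}
This formula involves no minimization over controls, and its depth of nesting does not grow with the horizon.

\begin{proposition}[Uniform error]\label{prop:value}
For $1\le j\le N$, $\ \sup_x|\widehat V_j(x)-V_j^\star(x)|\le Cj/\sqrt n$.
\end{proposition}

\begin{IEEEproof}
If $|Bv|\le C$, Lemma~\ref{lem:grad} gives $\psi_j(m+Bv)=\psi_j(m)+\hat a_j(m)\tp Bv+O(n^{-1/2})$. Completing the square,
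\begin{equation}\label{eq:Gamma}
\Gamma_j(m,v)=\psi_j(m)-|\hat v_j(m)|_{\bar R_j}^2+|v-\hat v_j(m)|_{\bar R_j}^2+O(n^{-1/2}).
\end{equation}
Let $m=\bar A_{j+1}x$. Taking $v=\hat v_j(m)$ and using Proposition~\ref{prop:loss}, we obtain
\begin{equation}\label{eq:rexp}
r_{j+1}(x)=\psi_j(m)-|\hat v_j(m)|_{\bar R_j}^2+O(n^{-1/2}).
\end{equation}
By Theorem~\ref{thm:main}, $e_j=r_j-\hat r_j$ is $C/\sqrt n$-Lipschitz. Hence \eqref{eq:tau} gives
\[
\psi_j(m)=\rho[\xi_j(m)+\hat r_j(m+w)]+\E e_j(m+w)+O(n^{-1/2}).
\]
Therefore $e_{j+1}(x)=b_j(m)+\E e_j(m+w)+O(n^{-1/2})$, uniformly in $x$. Iterating from $e_0=0$ proves the claim.
\end{IEEEproof}

\section{An example with Gaussian disturbance}\label{sec:example}

Let $A=B=R=P_f=I$, $Q=\frac12I$ and $w\sim\mathcal N(0,I)$. Then $P_j=I$, $\bar R_j=2I$ and $\bar A_j=\frac12I$. Assumption~\ref{as:cond} holds with $\lambda=2$ for all $n$ and $N$.

\subsection{Comparison of controllers}

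\begin{proposition}\label{prop:compare}
In this example, let $\rho$ satisfy Assumption~\ref{as:basic} and (G), let $|x|^2=4n/3$, and put $s_*=4/(3\sqrt{10})$. Up to $O(1+N/\sqrt n)$, the loss from $x$ equals
\[
2s_*^2\kappa^2N\approx0.356\,\kappa^2N\ \text{ for LQR},\qquad
2(1-s_*)^2\kappa^2N\approx0.669\,\kappa^2N\ \text{ for the controller of \cite[Eq.~(37)]{SV}}.
\]
\end{proposition}

So, if $\kappa>0$ and $n$ and $N$ are large, the sum-of-seminorms controller overcorrects in this example and loses more than LQR. The law \eqref{eq:gausspolicy} loses $O(N/n)$.

\begin{IEEEproof}
The correction of the sum-of-seminorms controller minimizes $2|v|^2+2\kappa(2-2^{-j})|m+v|$. Both controllers therefore use a correction of the form
\[
v_j(m)=-\min\{|m|,t_j\}\,m/|m|,\qquad v_j(0)=0,
\]
with $t_j=0$ for LQR and $t_j=\kappa(1-2^{-j-1})$ for the other controller. Formula \eqref{eq:gausspolicy} becomes
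\[
\hat v_j(m)=-\kappa\sum_{k=0}^j\frac{4^{k-j}m}{\sigma_{kj}(m)},\qquad
\sigma_{kj}(m)^2=\frac{10n}3+4^{k-j+1}\Bigl(|m|^2-\frac n3\Bigr).
\]
Define $f_j(m)=2(t_j-|\hat v_j(m)|)^2$ and $h(m)=(1-|m|\sqrt{3/n})_+$. These functions are radial, bounded by $C$, and $C/\sqrt n$-Lipschitz.

By \eqref{eq:Gamma} and \eqref{eq:rexp}, the one-step loss $\Gamma_j(m,v_j(m))-\min_v\Gamma_j(m,v)$ is $2|v_j(m)-\hat v_j(m)|^2+O(n^{-1/2})$. The leading term equals $f_j(m)$ when $|m|\ge\kappa$. When $|m|<\kappa$ it is bounded by $C$, and $1\le h(m)+C/\sqrt n$. So the one-step loss always lies within $C(h(m)+n^{-1/2})$ of $f_j(m)$.

Let $D_j(m)$ be the loss over the last $j+1$ stages from the state $2m$. It is bounded, since the one-step losses are. By \eqref{eq:sub}, for both choices of sign,
\[
\pm D_j(m)\le\pm f_j(m)+C\bigl(h(m)+n^{-1/2}\bigr)+\rho\bigl[\pm D_{j-1}\bigl(\tfrac12(m+v_j(m)+w)\bigr)\bigr],
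\]
where $D_{-1}=0$. Put $M_j=M_{j,N-1}(x/2)$. Lemma~\ref{lem:transfer}, applied to $\pm D_j$, gives
\[
\Bigl|D_{N-1}(x/2)-\sum_{j<N}\E f_j(M_j)\Bigr|\le C\sum_{j<N}\E h(M_j)+\frac{CN}{\sqrt n}.
\]
Now $\E|M_j|^2=n/3$ and $\Var|M_j|\le1/3$. By \eqref{eq:rms}, the expectations may be replaced by the values at $|m|^2=n/3$, each with error $O(n^{-1/2})$. At such $m$ we have $h(m)=0$ and $|\hat v_j(m)|=\kappa s_*(1-4^{-j-1})$. Summing over $j$ finishes the proof.
\end{IEEEproof}

\subsection{Sharpness of the rates}
Let $\mathcal E_\gamma[X]$ be the supremum of $\E[yX]$ over bounded probability densities $y$ with $\E[y\log y]\le\gamma^2/2$. This is the entropic value-at-risk \cite{AJ}; it satisfies $\mathcal E_\gamma[G]=\gamma$ and $\mathcal E_\gamma[G^2]<\infty$. The risk measures
\[
\rho_1=\mathcal E_1,\qquad \rho_2=\tfrac12\E+\tfrac12\mathcal E_2
\]
both have $\kappa=1$. They therefore share the formulas \eqref{eq:chi} and \eqref{eq:gausspolicy}.

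\begin{proposition}\label{prop:sharp}
In this example let $N=1$ and $|x|^2=2n$, and let $r^{(i)}$ be the residual $r_1$ under $\rho_i$. There is $c>0$ such that the following hold for all large $n$.

(a) For every function $f$, $\ \max_i\lip(r^{(i)}-f)(x)\ge c/\sqrt n$.

(b) Every action at $x$ has loss at least $c/n$ under one of $\rho_1,\rho_2$.

(c) Under either measure, the remainder in \eqref{eq:main} satisfies $\lip e_1(x)\ge c/\sqrt n$.
\end{proposition}

Thus the order in $n$ is sharp in Theorem~\ref{thm:main}(ii). Moreover, no formula that depends on $\rho$ only through $\kappa$ can improve the orders in Theorem~\ref{thm:main}(iii) or Proposition~\ref{prop:loss}.

\begin{IEEEproof}
By the Gibbs variational principle and truncation, $\mathcal E_\gamma[\xi_0(z)]$ is the mean of $\xi_0(z)$ under the exponential tilt by $\xi_0(z)$ that has relative entropy $\gamma^2/2$. Under that tilt $w\sim\mathcal N(sz,(1+s)I)$, where $s>0$ solves
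\[
s^2|z|^2+n\bigl(s-\log(1+s)\bigr)=\gamma^2.
\]
Hence $2sz$ is a subgradient of $z\mapsto\mathcal E_\gamma[\xi_0(z)]$. It is continuous in $z$, so it is the gradient. The equation forces $s=O(n^{-1/2})$. With $\Delta=|z|^2+n/2$, expanding the logarithm gives
\[
s=\gamma\Delta^{-1/2}+\frac{n\gamma^2}{6\Delta^2}+O(n^{-3/2}).
\]
Let $\eta^{(i)}(z)=\rho_i[\xi_0(z)]$ and $\phi(z)=2z/\sqrt{|z|^2+n/2}$. The map $\phi$ is $O(n^{-1/2})$-Lipschitz. Put $m=x/2$, so that $|m|^2=n/2$. For $|z-m|\le C$ we obtain
\begin{equation}\label{eq:etai}
\nabla\eta^{(i)}(z)=\phi(z)+\frac{i}{3n}\,m+O(1/n),\qquad i=1,2.
\end{equation}
The optimal corrections $v_i$ are bounded and satisfy $4v_i=-\nabla\eta^{(i)}(m+v_i)$. Subtracting these two equations gives
\[
|v_1-v_2|=\frac{1+o(1)}{12\sqrt{2n}}.
\]
Part (a) follows because $\nabla r^{(i)}(x)=-2v_i$. A correction $v$ loses at least $2|v-v_i|^2$ under $\rho_i$, which gives (b).

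For (c), we have $\bar\psi_0=\eta^{(i)}$, so \eqref{eq:etai} gives $\nabla e_1(x)=\frac12(\phi(m+v_i)-\phi(m))+O(1/n)$. The vector $v_i$ is parallel to $m$, and its length tends to $\sqrt2/4$. The radial derivative of $\phi$ between $m+v_i$ and $m$ is $(1+o(1))n^{-1/2}$. This proves (c).
\end{IEEEproof}

\section{Conclusions and future work}
For well-conditioned problems in case (G) or (S), the residual of \cite{SV} is an explicit function plus a remainder with Lipschitz constant $O(n^{-1/2})$, uniformly in the horizon. This gives a feedback law with loss $O(1/n)$ per stage and a value function approximation with uniform error $O(n^{-1/2})$ per stage.

We have not evaluated the constants, and we make no claim about numerical accuracy when both the dimension and the state are small. It remains open to obtain vanishing errors for semidefinite state weights, where an effective rank would have to replace $n$. Non-Gaussian disturbances combined with risk measures outside case (S) are also not covered.

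\appendix[Proof of Lemma~\ref{lem:key}]

Fix $k$ and $m$. Write $P=P_k$, $\xi=\xi_k(m)$, $\omega=\omega(m)$ and $b=2Pm$. Gradients are taken with respect to $w$, so $\nabla\xi=2Pw+b$. The left side of \eqref{eq:key} is at most $\tau|c|$, and the vectors $\mu$ constructed below satisfy $|\mu|\le\tau$. It therefore suffices to prove \eqref{eq:key} with the error term $C|c|L/\omega$.

\begin{IEEEproof}[Case (G)]
(\textit{Moments and risk}) The Maurey--Pisier inequality \cite{Pisier} states that, for locally Lipschitz $F$ with $F(w)$ integrable,
\begin{equation}\label{eq:pisier}
\|F(w)-\E F(w)\|_p\le C\sqrt p\,\bigl\||\nabla F(w)|\bigr\|_p\qquad(p\ge2),
\end{equation}
with an absolute constant. We also use the implication
\begin{equation}\label{eq:moment}
\|X\|_p\le sp\ \text{ for all }p\ge2\quad\Longrightarrow\quad\rho[|X|]\le\mathrm{e}(2+\beta)s.
\end{equation}
To see it, apply Markov's inequality with $p=2+t$. The event $\{|X|>\mathrm{e}s(2+t)\}$ then has probability at most $\mathrm{e}^{-t}$ for $t\ge0$. So $|X|$ is stochastically dominated by $\mathrm{e}s(2+\frac12G_1^2+\frac12G_2^2)$, with independent standard normal $G_1,G_2$. Law invariance and coherence give \eqref{eq:moment}.

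Put $\bar\xi=\xi-\tr P$ and $\sigma=\sigma_{kk}(m)$. Then $\sigma^2=2\tr P^2+|b|^2$ and $\omega/\lambda\le\sigma\le2\lambda\omega$. Let $\mu=\kappa b/\sigma$, so that $|\mu|\le\kappa\le\tau$.

(\textit{Normal approximation}) We use the coupling of \cite{EMZ}. By law invariance we may take $w=X_1$ for a standard Brownian motion $X_t$ in $\R^n$. Put $Y_t=2P(m+X_t)$. By It\^o's formula and L\'evy's characterization,
\[
\bar\xi=\int_0^1Y_t\tp dX_t=\int_0^1|Y_t|\,d\tilde X_t
\]
for a scalar Brownian motion $\tilde X_t$. Let $s_t=(\E|Y_t|^2)^{1/2}$. Since $\int_0^1s_t^2\,dt=\sigma^2$, we can write $\int_0^1s_t\,d\tilde X_t=\sigma G$. By \eqref{eq:pisier} and \eqref{eq:rms}, $\||Y_t|-s_t\|_p\le C\sqrt p$.

A continuous martingale $\mathcal M$ starting at zero satisfies $\|\mathcal M_1\|_p\le2\sqrt p\,\|\langle\mathcal M\rangle_1^{1/2}\|_p$ for $p\ge2$ \cite{CK}. With Minkowski's inequality this gives
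\[
\|\bar\xi-\sigma G\|_p\le2\sqrt p\Bigl(\int_0^1\bigl\||Y_t|-s_t\bigr\|_p^2\,dt\Bigr)^{1/2}\le Cp.
\]
Now \eqref{eq:moment} and \eqref{eq:sub} give $|\rho[\bar\xi]-\kappa\sigma|\le C$, which is \eqref{eq:clt}.

(\textit{Nearly linear regression}) Let $f(w)=g(w)-\E g(w)+c\tp w$, which is centered and $2L$-Lipschitz. Put $Z=\bar\xi+f(w)$ and $\gamma=c\tp b/\sigma^2$, so that $|\gamma|\le|c|/\sigma$. We claim that
\begin{equation}\label{eq:reg}
\bigl\|\E[c\tp w\mid Z]-\gamma Z\bigr\|_p\le Cp\,|c|L/\omega\qquad(p\ge2).
\end{equation}
By \eqref{eq:pisier}, $\|\gamma f(w)\|_p\le C\sqrt p\,|c|L/\omega$. So it suffices to prove the same bound for $\E[c\tp w-\gamma\bar\xi\mid Z]$.

Put $h=Pw+b$ and consider the polynomial vector field
\[
U=(c\tp w)\,h-\bar\xi\,c-Pc.
\]
Since $w\tp h=\bar\xi+\tr P$, a direct computation gives
\[
w\tp U=(c\tp w)\tr P-c\tp Pw=\operatorname{div}U.
\]
Gaussian integration by parts then shows that $\E[U\tp\nabla F]=0$ for every locally Lipschitz $F$ such that $F$ and $\nabla F$ grow polynomially. Take $F=\Theta(Z)$, where $\Theta'$ is an arbitrary bounded continuous function. This yields $\E[U\tp\nabla Z\mid Z]=0$. Expanding the product,
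\begin{align*}
U\tp\nabla Z&=\sigma^2(c\tp w-\gamma\bar\xi)+\mathcal R,\\
\mathcal R&=(c\tp w)\bigl(h\tp\nabla\xi-\sigma^2+h\tp\nabla f\bigr)-\bar\xi\,c\tp(2Pw+\nabla f)-c\tp P\nabla Z.
\end{align*}
Hence $\|\E[c\tp w-\gamma\bar\xi\mid Z]\|_p\le\|\mathcal R\|_p/\sigma^2$.

Suppose first that $2\le p\le2\omega^2$. Then $\||w|\|_{2p}\le\sqrt n+C\sqrt p\le C\omega$. So the lengths of $h$, $\nabla\xi$ and $\nabla(h\tp\nabla\xi)=4P^2w+3Pb$ have $L^{2p}$ norms at most $C\omega$. Since $\E[h\tp\nabla\xi]=\sigma^2$, inequality \eqref{eq:pisier} gives
\[
\|\bar\xi\|_{2p}+\|h\tp\nabla\xi-\sigma^2\|_{2p}\le C\sqrt p\,\omega,\qquad
\|c\tp w\|_{2p}+\|c\tp Pw\|_{2p}\le C\sqrt p\,|c|.
\]
By H\"older's inequality, $\|\mathcal R\|_p\le Cp|c|L\omega$, as required.

If $p>2\omega^2$, we drop the conditional expectation and use \eqref{eq:pisier} directly:
\[
\|c\tp w-\gamma\bar\xi\|_p\le C\sqrt p\,|c|+C\frac{|c|}{\omega}\sqrt p\,(\omega+\sqrt p)\le\frac{Cp|c|}{\omega}.
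\]
This proves \eqref{eq:reg}.

(\textit{Conclusion}) By \eqref{eq:dil}, \eqref{eq:reg}, \eqref{eq:moment} and \eqref{eq:sub},
\[
\rho[Z-c\tp w]\ge\rho\bigl[Z-\E[c\tp w\mid Z]\bigr]\ge(1-\gamma)\rho[Z]-C|c|L/\omega.
\]
The left side of \eqref{eq:key} equals $\rho[Z]-\rho[Z-c\tp w]$, so it is at most $\gamma\rho[Z]+C|c|L/\omega$. By \eqref{eq:clt} and \eqref{eq:tau}, $|\rho[Z]-\kappa\sigma|\le CL$. Since $\gamma\kappa\sigma=c\tp\mu$ and $|\gamma|\le\lambda|c|/\omega$, inequality \eqref{eq:key} follows.
\end{IEEEproof}

\begin{IEEEproof}[Case (S)]
(\textit{Linearization of $\AVaR$}) Fix $\alpha\in(0,1)$. The variable $\xi$ has no atoms, because $w$ has a density. Let $t$ be an $\alpha$-quantile of $\xi$, and put $y_\alpha=1_{\{\xi>t\}}/(1-\alpha)$. We claim that, for $Y=f(w)$ with $\Lip f\le2L$,
\begin{equation}\label{eq:lin}
0\le\AVaR_\alpha[\xi+Y]-\AVaR_\alpha[\xi]-\E[y_\alpha Y]\le\frac{CL^2}{(1-\alpha)\,\omega}.
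\end{equation}
We may assume $\E Y=0$. The number $t$ and the density $y_\alpha$ are optimal for $\xi$ in the two formulas of \eqref{eq:avar}. Using $y_\alpha$ for $\xi+Y$ gives the lower bound. Using $t$ bounds the middle expression by $\E\mathcal H/(1-\alpha)$, where
\[
\mathcal H=(|Y|-|\xi-t|)_+.
\]

Applying \eqref{eq:poincare} to a centered Lipschitz function and then to its square bounds its $L^4$ norm by $C$ times its Lipschitz constant. Thus $\|Y\|_4\le CL$. Let $s=(\E|\nabla\xi|^2)^{1/2}$, which lies in $[2\omega/\lambda,2\lambda\omega]$. The same observation and \eqref{eq:rms} give $\||\nabla\xi|-s\|_4\le C$.

The function $\Psi(z,y)=\int_{-\infty}^z(|y|-|z'-t|)_+\,dz'$ is continuously differentiable, with $0\le\Psi\le y^2$ and $|\partial_y\Psi|\le2|y|$. For $F=\Psi(\xi,Y)$ the chain rule gives, almost surely,
\[
\nabla\xi\tp\nabla F=\mathcal H\,|\nabla\xi|^2+\partial_y\Psi(\xi,Y)\,\nabla\xi\tp\nabla f.
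\]
Take expectations and apply \eqref{eq:fisher} with $S=2P$. This gives
\[
\E\bigl[\mathcal H|\nabla\xi|^2\bigr]\le C\omega\|Y\|_4^2+4L\,\|Y\|_2\,s\le CL^2\omega.
\]
Since $s^2\le2|\nabla\xi|^2+2(|\nabla\xi|-s)^2$ and $\mathcal H\le|Y|$, we obtain
\[
s^2\,\E\mathcal H\le CL^2\omega+2\|Y\|_2\,\bigl\||\nabla\xi|-s\bigr\|_4^2\le CL^2\omega.
\]
This proves \eqref{eq:lin}. It also holds for $\alpha=0$, with $y_0=1$.

(\textit{Conclusion}) Let $\bar y=\int y_\alpha\,\nu(d\alpha)$ and $\mu=\E[\bar yw]$. Integrating \eqref{eq:lin} gives
\begin{equation}\label{eq:lin2}
0\le\rho[\xi+Y]-\rho[\xi]-\E[\bar yY]\le CL^2/\omega.
\end{equation}
The lower bound, applied to linear $Y$, and \eqref{eq:tau} show that $|\mu|\le\tau$. The case $c=0$ of \eqref{eq:key} is trivial. For $c\ne0$ let $\delta=|c|/L\in(0,1]$. By convexity, the left side of \eqref{eq:key} is at most
\[
\delta\bigl(\rho[\xi+g(w)+c\tp w/\delta]-\rho[\xi+g(w)]\bigr).
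\]
Apply the upper bound in \eqref{eq:lin2} to the first risk and the lower bound to the second. The result is at most $c\tp\mu+C\delta L^2/\omega=c\tp\mu+C|c|L/\omega$.
\end{IEEEproof}

\end{document}
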